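# The sharp worst-case slowdown of block sampling Kaczmarz-Motzkin methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The block sampling Kaczmarz-Motzkin methods BSKM1 and BSKM2 of Zhang and Li enforce a set of constraints containing the one chosen by the sampling Kaczmarz-Motzkin (SKM) method. One block step is therefore never worse than one SKM step. We determine how much of this comparison survives over a whole run. Count the iterations needed to reduce the expected squared error by a factor $\varepsilon$ from the worst initial point. On every consistent system whose row norms differ by a factor of at most $\gamma$, the block methods need at most
$$\gamma^2\,\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\,\ln\frac1\varepsilon$$
times as many iterations as the SKM method, up to rounding. This constant is best possible for both methods and all $\varepsilon$ and $\gamma$: it is approached when the sample size and the number of rows are large enough. For a Gaussian solution and a zero initial guess, no such bound exists. For large sample sizes and sufficiently many rows, we construct systems on which, with high probability, the SKM method reaches a prescribed accuracy in a bounded number of steps, while both block methods stall for a time exponential in the sample size.

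**Keywords.** Block sampling Kaczmarz-Motzkin methods · Motzkin method · Lower bounds · Consistent linear systems

## 1 Introduction

This paper concerns iterative solvers for a consistent linear system
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m. \tag{1}$$
The Kaczmarz method [1] enforces one equation of (1) at a time. Strohmer and Vershynin [2] proved a linear rate for a random choice of the equation, together with a lower bound valid on every matrix. The Motzkin method [3, 4] takes the equation with the largest residual, and Nutini et al. [5] bounded its rate by an $\ell_\infty$ analogue of the smallest singular value. The sampling Kaczmarz-Motzkin (SKM) method [6] takes the largest residual in a random sample of $\beta$ equations. Its analysis was refined by Haddock and Ma [7].

Zhang and Li [8] proposed two block versions of the SKM method, called BSKM1 and BSKM2. Their blocks contain the row that the SKM method would choose. So, from a common iterate, a block step leaves an error no larger than an SKM step does. From this they concluded that the block methods converge at least as quickly as the SKM and Motzkin methods [8, Remarks 4 and 8]. The argument goes back to [7, Remark 4]. It is correct for one step, but after that step the methods are at different points.

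Other analyses give convergence guarantees for paved blocks [9], for sketched blocks [10], for a subsampled greedy block rule [11], and for greedy blocks from incoherent dictionaries [12]. To our knowledge, none of them determines how many more iterations a greedy block method can need than its single-row version on the same matrix.

We answer this question for the methods of [8]. For $0<\varepsilon<1$, put
$$\Phi(\varepsilon)=\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}\,\ln\frac1\varepsilon .$$
When each method is judged by its worst initial point, the block methods lose at most a factor $\gamma^2\Phi(\varepsilon)$ up to rounding, where $\gamma$ is the ratio of the largest to the smallest row norm (Theorem 1). Our main result is that this factor is sharp for large samples and tall matrices (Theorem 2). For unit rows it always exceeds $4$, and it is about $13.84$ at the tolerance $10^{-6}$ used in [8].

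When the solution is Gaussian and $x_0=0$, as in the experiments of [8], the loss can be exponential in $\beta$ on sufficiently tall matrices (Theorem 3). All our examples are built for the purpose, so they do not contradict the good performance observed in [8].

Section 2 recalls the methods and gives two lemmas. Section 3 proves the upper bound, and Sections 4 and 5 present the two examples.

## 2 Notation and preliminaries

We write $a_i^T$ for the $i$-th row of $A$, $A_{\mathcal I}$ for a row submatrix, $\|\cdot\|$ for the Euclidean norm, and $P_V$ for the orthogonal projector onto a subspace $V$. All rows are nonzero, and $\gamma(A)=\max_i\|a_i\|/\min_i\|a_i\|$. We take $x_0\in\mathrm R(A^T)$ and set $x_\star=A^\dagger b$ and $e_k=x_k-x_\star$. The *residual* of row $i$ at $e_k$ is $|a_i^Te_k|$.

All the methods use the update $x_{k+1}=x_k+A_{\mathcal I_k}^\dagger(b_{\mathcal I_k}-A_{\mathcal I_k}x_k)$, that is,
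$$e_{k+1}=(I-P_V)e_k,\qquad V=\operatorname{span}\{a_i:i\in\mathcal I_k\}. \tag{2}$$
In particular, $\|e_k\|$ never increases. The index sets are chosen as follows, with ties broken arbitrarily.

**Algorithm 1 (SKM [6]).** Draw a uniform sample $\tau_k$ of $\beta$ rows. Let $t_k$ have the largest residual in $\tau_k$, and set $\mathcal I_k=\{t_k\}$. The case $\beta=m$ is the Motzkin method.

**Algorithm 2 (BSKM1 [8]).** Obtain $\tau_k$ and $t_k$ in the same way. Let $\mathcal I_k$ consist of $t_k$ and all rows outside $\tau_k$ whose residual is at least that of $t_k$.

**Algorithm 3 (BSKM2 [8]).** Draw $\eta$ disjoint uniform samples of sizes $\beta_1,\dots,\beta_\eta$. Let $\mathcal I_k$ consist of one row of largest residual from each sample.

We assume throughout that $\eta\ge2$, $\beta_j\ge\beta$ and $\sum_j\beta_j\le m$. A statement about "BSKM" applies to each of the two block methods. For any of the methods, define
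$$K(\varepsilon)=\min\{k:\ \mathrm E\|e_k\|^2\le\varepsilon\|e_0\|^2\text{ for all }x_0\in\mathrm R(A^T)\}.$$

Two nearly parallel rows act almost alike when used singly, but together they span a plane. Needell and Ward [13] used this to accelerate the Kaczmarz method. We use it to steer the block methods.

A *fan* in a two-dimensional subspace $V$ is a set of pairwise nonparallel rows lying in $V$. We call $A$ a *$Q$-fan matrix* if its rows are partitioned into fans, each with at least $m/(2Q)$ rows, and there are at most $Q$ fans. A fan *dominates at $e$* if each of its rows has a strictly larger residual at $e$ than every row outside it.

**Lemma 1.** *Let $A$ be a $Q$-fan matrix, and put*
$$\chi=\eta\exp\Big(-\frac{\beta}{2Q}\Big)+\frac\beta m .$$

*(i) A uniform sample of at least $\beta$ rows misses a given fan with probability at most $\exp(-\beta/(2Q))$.*

*(ii) If a fan in $V$ dominates at $e_k$, then BSKM gives $e_{k+1}=(I-P_V)e_k$ with probability at least $1-\chi$.*

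*Proof.* The probability in (i) is at most $(1-1/(2Q))^\beta$.

For (ii), it suffices by (2) that $\mathcal I_k$ lies in the fan and has at least two elements. For BSKM2, this holds if all $\eta$ samples meet the fan. For BSKM1, fix a row $l$ of largest residual, and suppose that $\tau_k$ meets the fan but does not contain $l$. Then $\mathcal I_k$ lies in the fan and contains the distinct rows $t_k$ and $l$. Since $l\in\tau_k$ with probability $\beta/m$, a union bound finishes the proof. ∎

A *Motzkin sequence* for a matrix $G$ is a sequence $\bar e_{k+1}=\bar e_k-(g^T\bar e_k)g/\|g\|^2$, where at each step $g$ is any row of $G$ of largest residual at $\bar e_k$. The initial vector is arbitrary.

**Lemma 2.** *Let $G$ have nonzero rows $g_j$, and let $N\ge1$ and $\theta>0$. There is $\delta>0$ with the following property. Suppose that every row of $A$ is within $\delta$ of some $g_j$ and that $\|e_0\|=1$. Suppose also that each of the first $N$ SKM samples contains, for every $j$, a row within $\delta$ of $g_j$. Then some Motzkin sequence for $G$ satisfies $\|\bar e_0\|=1$ and $\|e_k-\bar e_k\|\le\theta$ for $0\le k\le N$.*

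*Proof.* Otherwise there are counterexamples with $\delta\to0$. In each, let $g_{j_k}$ be within $\delta$ of the row used in step $k$. Then
$$|g_{j_k}^Te_k|\ge|g_j^Te_k|-2\delta\qquad\text{for all }j.$$
Along a subsequence, the indices $j_0,\dots,j_{N-1}$ are constant and $e_0,\dots,e_N$ converge. The limit is a Motzkin sequence for $G$ with unit initial vector, which is a contradiction. ∎

## 3 The upper bound

**Theorem 1.** *For every consistent system (1), every $\beta$ and every $\varepsilon\in(0,1)$,*
$$K_{\rm BSKM}(\varepsilon)\le\big\lceil\gamma(A)^2\,\Phi(\varepsilon)\,K_{\rm SKM}(\varepsilon)\big\rceil .$$
*The same bound holds with $K_{\rm Motzkin}$ in place of $K_{\rm SKM}$ for BSKM1, and also for BSKM2 if its samples cover all rows.*

*Proof.* Scale the system so that $1\le\|a_i\|\le\gamma=\gamma(A)$. For a uniform sample $\tau$ of size $\beta$, let
$$\nu=\min\{\mathrm E\|A_\tau v\|_\infty^2:\ v\in\mathrm R(A^T),\ \|v\|=1\}>0 .$$
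Each block contains a row $t$ of largest residual in a uniform sample of size at least $\beta$. By (2), the squared error decreases by at least $(a_t^Te_k)^2/\gamma^2$. Hence $\mathrm E\|e_k\|^2\le(1-\nu/\gamma^2)^k\|e_0\|^2$, and
$$K_{\rm BSKM}(\varepsilon)\le\Big\lceil\frac{\gamma^2}{\nu}\ln\frac1\varepsilon\Big\rceil. \tag{3}$$
For the same reason, $N=K_{\rm SKM}(\varepsilon)$ is finite.

Now run the SKM method from $e_0=v$, where $v$ attains the minimum $\nu$. Put $u_k=a_{t_k}/\|a_{t_k}\|$, $r_k=u_k^Te_k$ and $s=(\mathrm E\|e_N\|^2)^{1/2}\le\sqrt\varepsilon$. Then
$$v-e_N=\sum_{k<N}r_ku_k,\qquad \mathrm E\sum_{k<N}r_k^2=1-s^2.$$
Since $t_k\in\tau_k$, we also have $\mathrm E(u_k^Tv)^2\le\mathrm E\|A_{\tau_k}v\|_\infty^2=\nu$. The Cauchy-Schwarz inequality yields
$$1-s\le1-\mathrm E\,v^Te_N=\mathrm E\sum_{k<N}r_k\,u_k^Tv\le\sqrt{(1-s^2)N\nu}.$$
Therefore
$$N\nu\ge\frac{1-s}{1+s}\ge\frac{1-\sqrt\varepsilon}{1+\sqrt\varepsilon}, \tag{4}$$
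and (3) gives the first claim.

In the remaining cases every block contains a row of globally largest residual, so the argument applies with $\tau$ equal to the set of all rows. ∎

**Remark 1.** For $\beta=m$, the contraction behind (3) is the one in [5]. The idea of following the error along the worst direction comes from [2, Theorem 3], and the Cauchy-Schwarz step is familiar from greedy approximation [14]. The proof uses only that the block contains the SKM row. It therefore also covers the block methods of [7, Remark 4] and [11].

**Remark 2.** Suppose that the rows have unit norm and that $\|A_{\mathcal I}\|^2\le\Lambda$ whenever $|\mathcal I|=\eta$. A BSKM2 step decreases the squared error by at least $\|A_{\mathcal I_k}e_k\|^2/\Lambda$, whose conditional expectation is at least $\eta\nu\|e_k\|^2/\Lambda$. Together with (4), this gives
$$K_{\rm BSKM2}(\varepsilon)\le\big\lceil(\Lambda/\eta)\,\Phi(\varepsilon)\,K_{\rm SKM}(\varepsilon)\big\rceil .$$
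So $\eta/\Lambda\ge\Phi(\varepsilon)$ is a sufficient condition for $K_{\rm BSKM2}(\varepsilon)\le K_{\rm SKM}(\varepsilon)$.

## 4 The first example: sharpness of the constant

To attain Theorem 1, one matrix must have two properties. The SKM method must reach the target accuracy from *every* initial point in nearly the number of steps given by (4). The block methods must, from some initial point, make nearly the least progress allowed by the proof of (3) in *every* step.

Fix $\rho\in(0,1)$, $\gamma\ge1$ and integers $d,L\ge2$, and put
$$p=\frac{2\rho}{1+\rho},\qquad s=\sqrt p,\qquad c=\sqrt{1-p}=\sqrt{\frac{1-\rho}{1+\rho}} .$$
Let $f_0,\dots,f_d,h_0,\dots,h_{L-1}$ be an orthonormal basis of $\mathbb R^n$, where $n=d+L+1$. Let $G$ have the $2d+L$ rows
$$cf_i\pm sf_0\quad(1\le i\le d),\qquad\qquad\gamma h_j\quad(0\le j<L). \tag{5}$$
This matrix has full column rank. The shared coordinate $f_0$ lengthens the steps of the Motzkin method, which gives the first property.

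**Lemma 3.** *Let $C_0=\gamma^2/c^2+\gamma^2/s^2+L$. For every integer $M\ge1$, every Motzkin sequence for $G$ with $\|e_0\|=1$ satisfies*
$$\|e_{d+L+M}\|^2\le\rho^2+C_0/M .$$

*Proof.* The squared step lengths sum to at most $1$. So some step $k_0<M$ has length at most $M^{-1/2}$, and then $\|Ge_{k_0}\|_\infty\le\gamma M^{-1/2}$. Write
$$e_{k_0}=\sum_{i=0}^dz_if_i+\sum_jw_jh_j,$$
and relabel so that $|z_1|\ge\dots\ge|z_d|$. Both $c|z_1|+s|z_0|$ and $\gamma|w_j|$ are residuals of $G$, whence
$$z_0^2+z_1^2+\sum_jw_j^2\le C_0/M. \tag{6}$$

We may assume that the error stays nonzero. A step with the row $\gamma h_j$ only sets the $h_j$-coordinate to zero, and no other step changes this coordinate. Each such row is therefore used at most once. So the next $d+L$ steps include at least $d$ steps with rows $cf_i\pm sf_0$. Number the first $d$ of them by $l=1,\dots,d$.

For the error $e$ just before step $l$, put
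$$B_l=c\max_{i\ge1}|f_i^Te|,\qquad X_l=s|f_0^Te|.$$
The step has length $r_l=B_l+X_l$, and its effect on the $f_0$-coordinate gives
$$X_{l+1}=|X_l-pr_l|\ge pB_l-(1-p)X_l .$$
Before step $l$, at most $l-1$ of the coordinates $z_1,\dots,z_d$ have changed, so $B_l\ge c|z_l|$. Thus, for $1\le l<d$,
$$r_{l+1}+(1-p)r_l\ge B_{l+1}+B_l\ge2c|z_{l+1}| .$$
Let $Z=\sum_{i=2}^dz_i^2\le1$. By the triangle inequality in $\mathbb R^{d-1}$,
$$\sum_{l=1}^dr_l^2\ge\frac{4c^2}{(2-p)^2}\,Z=(1-\rho^2)Z .$$
By (6), $\|e_{k_0}\|^2\le Z+C_0/M$. Subtracting the squared step lengths leaves at most $\rho^2Z+C_0/M$. ∎

For the second property, we build an orbit on which the rows $cf_i\pm sf_0$ never have the largest residual. Put
$$v=\frac1{\sqrt d}\sum_{i=1}^df_i,\qquad\omega=\Big(1+\frac1L\Big)\frac{c}{\gamma\sqrt d},\qquad y_j=v+\omega\sum_{i=0}^{L-1}\Big(1-\frac{i}{L-1}\Big)h_{j+i},$$
where the indices of $h$ and $y$ are taken modulo $L$. The vectors $y_j$ have a common norm, which is at least $1$. Passing from $y_j$ to $y_{j+1}$ removes the largest $h$-coordinate and raises the others slightly:
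$$y_j-y_{j+1}=\omega h_j-\frac{\omega}{L-1}\sum_{i\ne j}h_i .$$
Hence $q=y_j^Ty_{j+1}/\|y_j\|^2$ is independent of $j$, and
$$0<2(1-q)=\frac{\|y_j-y_{j+1}\|^2}{\|y_j\|^2}\le\frac{\omega^2L}{L-1}=\frac{(L+1)^2}{L(L-1)}\,\frac{c^2}{\gamma^2d}. \tag{7}$$

**Lemma 4.** *The space $V_j=\operatorname{span}\{h_j,\ y_j-qy_{j+1}\}$ is two-dimensional, and $(I-P_{V_j})y_j=qy_{j+1}$. Moreover, $\gamma h_j$ is the unique row of $G$ of largest residual at $y_j$.*

*Proof.* The second spanning vector has the nonzero component $1-q$ along $v$, so the dimension is two. Both spanning vectors are orthogonal to $y_{j+1}$. Therefore $y_j=(y_j-qy_{j+1})+qy_{j+1}$ is the decomposition of $y_j$ along $V_j$ and $V_j^\perp$.

At $y_j$, the row $\gamma h_j$ has residual $(1+1/L)c/\sqrt d$. The other rows $\gamma h_i$ have smaller residuals, and the remaining rows have residual $c/\sqrt d$. ∎

We now replace each row of $G$ by a narrow fan.

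**Theorem 2.** *Let $\varepsilon,\theta\in(0,1)$ and $\gamma\ge1$. There are constants $C$ and $n$, depending only on $\varepsilon,\theta,\gamma$, with the following property. Whenever $\eta\ge2$, $\beta\ge C\ln\eta$ and $m\ge C\beta$, there is a matrix $A\in\mathbb R^{m\times n}$ of full column rank with $\gamma(A)=\gamma$ on which both block methods satisfy*
$$K_{\rm BSKM}(\varepsilon)>(1-\theta)\,\gamma^2\,\Phi(\varepsilon)\max\{K_{\rm SKM}(\varepsilon),K_{\rm Motzkin}(\varepsilon)\}+1 .$$
*In particular, the factor $\gamma^2\Phi(\varepsilon)$ in Theorem 1 cannot be lowered for any $\varepsilon$ and $\gamma$.*

*Proof.* *Parameters.* Let $\kappa>0$ satisfy $3\kappa<\varepsilon<1-\kappa$. Put
$$\rho=\sqrt{\varepsilon-3\kappa},\qquad M=\lceil C_0/\kappa\rceil,\qquad N=d+L+M.$$
Note that $M$ does not depend on $d$. For large $d$ we have $0<q<1$; let $T$ be the largest integer with $q^{2T}\ge\varepsilon+\kappa$. By (7),
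$$\liminf_{d\to\infty}\frac TN\ge\gamma^2\,\frac{1+\rho}{1-\rho}\,\frac{L(L-1)}{(L+1)^2}\,\ln\frac1{\varepsilon+\kappa}.$$
The right-hand side tends to $\gamma^2\Phi(\varepsilon)$ as $\kappa\to0$ and $L\to\infty$. We can therefore fix $\kappa$ and $L$, and then $d$, so that
$$T\ge(1-\theta)\gamma^2\Phi(\varepsilon)N+1. \tag{8}$$

Let $Q=2d+L$. For $C\ge2Q$, the hypotheses give $\chi\le2^{1-C/(2Q)}+1/C$. Fix $C\ge 2Q$ so large that this forces $\chi\max\{T,NQ\}\le\kappa$.

*The matrix.* Replace each row $g$ of $G$ by a fan of $\lfloor m/Q\rfloor$ or $\lceil m/Q\rceil$ rows, for a total of $m$ rows. The rows of this fan have norm $\|g\|$ and lie within $\delta$ of $g$. For $g=\gamma h_j$, take the fan in $V_j$. For the other rows, take it in any plane containing $g$.

The result is a $Q$-fan matrix $A$ with $\gamma(A)=\gamma$. Choose $\delta$ so small that:

- $A$ has full column rank;
- Lemma 2 applies to $G$ with $N$ steps and tolerance $\kappa/2$;
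- for every $j$, the fan around $\gamma h_j$ dominates at $y_j$, which is possible by Lemma 4.

*The single-row methods.* Let $\|e_0\|=1$. With probability at least $1-NQ\chi\ge1-\kappa$, each of the first $N$ SKM samples meets every fan. In that case Lemmas 2 and 3 give
$$\|e_N\|^2\le\rho^2+C_0/M+\kappa\le\varepsilon-\kappa.$$
Hence $\mathrm E\|e_N\|^2\le\varepsilon$. For the Motzkin method the condition on the samples always holds. Thus $K_{\rm SKM}(\varepsilon)\le N$ and $K_{\rm Motzkin}(\varepsilon)\le N$.

*The block methods.* Start from $e_0=y_0$. By Lemmas 1 and 4, with probability at least $1-T\chi\ge1-\kappa$ we have $e_k=q^ky_k$ for all $k\le T$. Consequently,
$$\mathrm E\|e_T\|^2\ge(1-\kappa)(\varepsilon+\kappa)\|e_0\|^2>\varepsilon\|e_0\|^2 .$$
So $K_{\rm BSKM}(\varepsilon)>T$, and (8) completes the proof. ∎

**Remark 3.** For large $\beta$, the theorem covers blocks of only two rows ($\eta=2$) as well as the choice $\eta=\beta$ made in [8]. We do not determine the best constant for a fixed small $\beta$.

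**Remark 4.** The example also limits improvements of the BSKM1 rate in [8, Theorem 1]. For unit rows, the relative decrease of the squared error stated there is at least $\lambda_{\min}(A^TA)/m$.

Take $\gamma=1$ and make the fans around the $h_j$ twice as large as the others. The proof is unchanged with $Q=2d+2L$. For large $d$, the quantity $\lambda_{\min}(A^TA)/m$ then tends to $c^2/(d+L)$ as $\delta\to0$ and $m\to\infty$. By (7), for $d\gg L\gg1$, the decrease $1-q^2$ in every step of the orbit is at most $(1+o(1))\lambda_{\min}(A^TA)/m$. So that rate cannot be improved by a constant factor, even on average over a run.

## 5 The second example: Gaussian solutions

We now take $x_0=0$ and a standard Gaussian $x_\star$, and measure $\mathrm{RES}_k=\|e_k\|^2/\|e_0\|^2$. A random error has only a small component along any fixed slow direction. In this example, the block methods rotate almost the whole error into such a direction. Turning a vector almost without loss by many nearby projections is a classical device; see, for instance, [15]. Here the residual rule has to select these projections by itself.

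Let $f_0,\dots,f_d$ be an orthonormal basis of $\mathbb R^{d+1}$, with $d\ge2$. Put $|e|_*=\max_{i\ge1}|f_i^Te|$. For $e\neq0$, let $\angle(e)\in[0,\pi/2]$ be the angle between the lines spanned by $e$ and $f_0$.

Fix $0<\psi\le1/100$ and put $\mu=\psi^2/10$. For each $i\ge1$, choose a finite set $Y_i=-Y_i$ of unit vectors in $f_i^\perp$ such that every unit vector of $f_i^\perp$ is within $\mu$ of $Y_i$. Write each $y\in Y_i$ as
$$y=\cos\alpha\,f+\sin\alpha\,w,$$
where $\alpha=\angle(y)$, $f=\pm f_0$, and $w$ is a unit vector orthogonal to $f_0$ and $f_i$. With $\alpha'=\max\{\alpha-\psi,0\}$, define
$$y'=\cos\alpha'\,f+\sin\alpha'\,w,\qquad u_{i,y}=-\sin\alpha'\,f+\cos\alpha'\,w,$$
$$\Pi_{i,y}=I-f_if_i^T-u_{i,y}u_{i,y}^T .$$
Then $\Pi_{i,y}$ is an orthogonal projector, and $y=\cos(\alpha-\alpha')\,y'+\sin(\alpha-\alpha')\,u_{i,y}$.

**Lemma 5.** *Let $\|e_0\|=1$, $|e_0|_*\le\psi$ and $e_{k+1}=\Pi_{i_k,y_k}e_k$, where $i_k$ is arbitrary and $y_k$ maximizes $|y^Te_k|$ over $Y_{i_k}$. Then $\|e_k\|^2\ge1-33\psi$ for all $k$.*

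*Proof.* Consider one step $e_+=\Pi_{i,y}e$, and suppose that $\tilde e=e-(f_i^Te)f_i$ is nonzero. After changing the sign of $e$ if necessary, $y$ is a point of $Y_i$ nearest to $\tilde e/\|\tilde e\|$. Hence
$$\tilde e=\|\tilde e\|(y+\xi),\qquad e_+=\|\tilde e\|\big(\cos(\alpha-\alpha')\,y'+\xi'\big),\qquad\|\xi\|,\|\xi'\|\le\mu .$$
Since $\|\tilde e\|\le1$ and $|y'|_*\le|y|_*$, it follows that
$$|e_+|_*\le|e|_*+2\mu,\qquad\|e\|^2-\|e_+\|^2\le|e|_*^2+(\psi+\mu)^2. \tag{9}$$
Further, $\angle(\tilde e)\le\angle(e)$ and $\arcsin(\mu/\cos\psi)\le2\mu$, so
$$\alpha\le\angle(e)+2\mu,\qquad\angle(e_+)\le\alpha'+2\mu\le\max\{\angle(e)-\psi/2,\ 2\mu\}. \tag{10}$$

Let $S=\lceil\pi/\psi\rceil\le4/\psi$. By (9) and induction, for $k\le S$,
$$|e_k|_*\le\psi+2\mu k\le2\psi,\qquad\|e_k\|^2\ge1-8\psi^2k\ge1-32\psi .$$
These bounds also ensure that $\tilde e\ne0$ in each of these steps. By (10), $\angle(e_S)\le2\mu$.

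Whenever $\angle(e_k)\le2\mu$, we have $\tilde e\ne0$ and $\alpha\le4\mu\le\psi$. Then $\alpha'=0$ and $u_{i,y}\perp f_0$, so the step preserves $f_0^Te_k$. By (10), it also preserves the bound on the angle. Thus, for $k\ge S$,
$$\|e_k\|^2\ge(f_0^Te_S)^2\ge(1-32\psi)\cos^2(2\mu)\ge1-33\psi .\qquad∎$$

**Theorem 3.** *For every $\varepsilon\in(0,1/2)$ there are constants $C$ and $n$ with the following property. Let $\eta\ge2$ and $\beta\ge C\ln\eta$, let $T$ be an integer with $1\le T\le\exp(\beta/C)$, and let $m\ge C\beta T$. Then there is $A\in\mathbb R^{m\times n}$, with unit rows and full column rank, such that for $x_0=0$ and a standard Gaussian $x_\star$:*

*(i) each of the SKM and Motzkin methods has $\mathrm{RES}_n\le\varepsilon$ with probability at least $1-\varepsilon$;*

*(ii) each of BSKM1 and BSKM2 has $\mathrm{RES}_T\ge1-\varepsilon$ with probability at least $1-\varepsilon$.*

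*Proof.* *Parameters.* By homogeneity, we may take $e_0$ uniform on the unit sphere. Let $\psi=\varepsilon/100$. The largest coordinate of $e_0$ in modulus tends to zero in probability as the dimension grows. So we can fix $n=d+1$ such that
$$\Pr(|e_0|_*>\psi)\le\varepsilon/3,\qquad\Pr(|f_0^Te_0|>\sqrt\varepsilon/2)\le\varepsilon/2. \tag{11}$$
Fix the sets $Y_i$, and let $Q=\sum_i|Y_i|$. For $C\ge8Q$, the hypotheses give $T\chi\le\exp(-\beta/(4Q))+1/C$ and $\beta\ge C\ln2$. Fix $C\ge 8Q$ so large that
$$T\chi\le\varepsilon/3,\qquad dQ\exp(-\beta/(2Q))\le\varepsilon/2. \tag{12}$$

*The planes.* For small $\delta>0$ and $y\in Y_i$, put
$$g_{i,y}=\cos\delta\,f_i+\sin\delta\,y,\qquad V_{i,y}=\operatorname{span}\{g_{i,y},u_{i,y}\}.$$
The matrix $A$ will be a $Q$-fan matrix whose fan $(i,y)$ consists of unit vectors of $V_{i,y}$ within $\delta^2$ of $g_{i,y}$. Normalized sums and differences of rows from the fans $(i,y)$ and $(i,-y)$ tend to $f_i$ and $y$ as $\delta\to0$. Hence $A$ has full column rank for small $\delta$.

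Suppose that the fan $(i,y)$ dominates at $e$, where $\|e\|\le1$. Its residuals are at most $\cos\delta\,|f_i^Te|+\sin\delta\,|y^Te|+\delta^2$. For each $z\in Y_i$, one of the fans $(i,\pm z)$ has residuals at least $\cos\delta\,|f_i^Te|+\sin\delta\,|z^Te|-\delta^2$. Therefore
$$|y^Te|\ge\max_{z\in Y_i}|z^Te|-2\delta^2/\sin\delta. \tag{13}$$

Call $e_0,\dots,e_T$ *admissible* if $\|e_0\|=1$, $|e_0|_*\le\psi$, and each step applies a projector $I-P_{V_{i,y}}$ for which (13) holds at the current vector. As $\delta\to0$, we have $I-P_{V_{i,y}}\to\Pi_{i,y}$, and the error term in (13) vanishes. There are finitely many pairs $(i,y)$, so every limit of admissible sequences satisfies the hypotheses of Lemma 5. By compactness, for small $\delta$ every admissible sequence has
$$\|e_T\|^2\ge1-34\psi\ge1-\varepsilon. \tag{14}$$

All rows lie within $2\delta$ of one of $f_1,\dots,f_d$. Fix $\delta$ so small that, in addition, Lemma 2 applies to the matrix with rows $f_1,\dots,f_d$, with $d$ steps and tolerance $\sqrt\varepsilon/4$.

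*The rows.* We must avoid ties between fans. Let $\mathcal R(e_0)$ be the finite set of nonzero vectors obtained from $e_0$ by applying at most $T$ of the projectors $I-P_{V_{i,y}}$. Choose unit vectors $\hat g_{i,y}\in V_{i,y}$ independently and uniformly on the arcs within $\delta^2/2$ of $g_{i,y}$. The set $\mathcal R(e_0)$ does not depend on this choice.

For fixed $e\ne0$, the variables $|\hat g_{i,y}^Te|$ are independent, and each is either identically zero or has no atoms. They are not all identically zero, because the planes span $\mathbb R^n$. So the largest is almost surely unique. By Fubini's theorem, we can fix the $\hat g_{i,y}$ so that, for almost every $e_0$, the largest is unique at every $e\in\mathcal R(e_0)$.

The least gap between the two largest values, taken over $\mathcal R(e_0)$, is then almost surely positive. Choose $0<\zeta\le\delta^2/2$ such that this gap exceeds $2\zeta$ with probability at least $1-\varepsilon/3$. Fill the fan $(i,y)$ with $\lfloor m/Q\rfloor$ or $\lceil m/Q\rceil$ distinct unit vectors of $V_{i,y}$ within $\zeta$ of $\hat g_{i,y}$, for a total of $m$ rows. This defines $A$.

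*Proof of (ii).* With probability at least $1-2\varepsilon/3$, we have $|e_0|_*\le\psi$ and some fan dominates at each vector of $\mathcal R(e_0)$. For such an $e_0$, Lemma 1 and (13) show that the BSKM errors form an admissible sequence with probability at least $1-T\chi$. Now (12) and (14) give (ii).

*Proof of (i).* Every Motzkin sequence for the rows $f_1,\dots,f_d$ has $\bar e_d=(f_0^T\bar e_0)f_0$. If the first $d$ samples meet all fans, Lemma 2 therefore gives $\|e_d\|\le|f_0^Te_0|+\sqrt\varepsilon/2$. Now (11) and (12) give (i). ∎

For BSKM1 on systems with redundant rows, the stalling time cannot grow faster than exponentially in $\beta$.

**Proposition 1.** *Suppose that $m\ge2\beta^2$ and that deleting any $\beta-1$ rows leaves the rank of $A$ unchanged. Then, in exact arithmetic and for every $x_0\in\mathrm R(A^T)$, BSKM1 satisfies*
$$\Pr(x_{2k}\ne x_\star)\le\exp(-k/4^\beta).$$

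*Proof.* Condition on $x_j$, and order the rows by nonincreasing residual at $e_j$. If the first row of $\tau_j$ has position $J$, then $|\mathcal I_j|\ge J$. Since $\tau_{j+1}$ is uniform and independent of $\mathcal I_j$, the probability that $\tau_{j+1}\subset\mathcal I_j$ is at least the probability that all of $\tau_{j+1}$ precedes all of $\tau_j$.

The two samples are disjoint with probability at least $1-\beta^2/m\ge1/2$. Given this, they are so ordered with probability $\binom{2\beta}{\beta}^{-1}\ge2\cdot4^{-\beta}$. Hence $\tau_{j+1}\subset\mathcal I_j$ with probability at least $4^{-\beta}$.

On this event, all sampled residuals at $e_{j+1}$ vanish. So $\mathcal I_{j+1}$ omits only $\beta-1$ rows, and $x_{j+2}=x_\star$. Apply this for $j=0,2,\dots,2k-2$. ∎

**Remark 5.** Every fan in the proof of Theorem 3 has at least $4\beta$ rows, so those matrices satisfy the rank condition of Proposition 1. We may also take $m\ge2\beta^2$ there. Thus, for fixed $\varepsilon\in(0,1/2)$ and $\beta\to\infty$, the largest value of $K_{\rm BSKM1}(\varepsilon)$ over the matrices covered by Proposition 1 is $\exp(\Theta(\beta))$.
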